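\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\ten}[1]{{\boldsymbol{\mathcal #1}}}
\newcommand{\fro}[1]{\|#1\|_{\rm F}}
\newcommand{\op}[1]{\|#1\|}
\newcommand{\Lp}[2]{\|#1\|_{L_{#2}}}
\newcommand{\inp}[2]{\langle #1,#2\rangle}
\def\bA{\ten A}\def\bB{\ten B}\def\bC{\ten C}\def\bG{\ten G}\def\bM{\ten M}
\def\bO{\ten O}\def\bR{\ten R}\def\bS{\ten S}\def\bT{\ten T}\def\bU{\ten U}
\def\bV{\ten V}\def\bW{\ten W}\def\bX{\ten X}\def\bZ{\ten Z}
\def\bDel{{\boldsymbol\Delta}}
\def\calA{{\mathcal A}}\def\calH{{\mathcal H}}\def\calI{{\mathcal I}}
\def\calJ{{\mathcal J}}\def\calM{{\mathcal M}}\def\calP{{\mathcal P}}
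\def\EE{{\mathbb E}}\def\LL{{\mathbb L}}\def\MM{{\mathbb M}}\def\PP{{\mathbb P}}
\def\RR{{\mathbb R}}\def\KK{{\mathbb K}}\def\TT{{\mathbb T}}\def\UU{{\mathbb U}}
\def\VV{{\mathbb V}}\def\WW{{\mathbb W}}
\def\br{{\boldsymbol r}}\def\bs{{\boldsymbol s}}\def\brho{{\boldsymbol\rho}}
\def\bu{{\boldsymbol u}}\def\bv{{\boldsymbol v}}\def\bth{{\boldsymbol\vartheta}}
\def\mA{{\boldsymbol A}}\def\mE{{\boldsymbol E}}\def\mI{{\boldsymbol I}}
\def\mP{{\boldsymbol P}}\def\mQ{{\boldsymbol Q}}\def\mR{{\boldsymbol R}}
\def\mS{{\boldsymbol S}}\def\mZ{{\boldsymbol Z}}\def\mGam{{\boldsymbol\Gamma}}
\def\fD{{\mathfrak D}}
\def\dof{\overline{\textsf{dof}}}\def\df{\textsf{df}}
\def\tail{\textsf{Tail}}\def\hosvd{\textsf{HOSVD}}
\def\dmax{d_{\max}}\def\dmin{d_{\min}}\def\rmax{r_{\max}}\def\lmin{\lambda_{\min}}

\begin{document}
\title{Online Tensor Learning from a Cold Start: Exact Constants, Rank Adaptivity and Minimax Regret}
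\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online Riemannian gradient descent learns a low-rank tensor from a data stream, but its guarantees need an accurate initial estimate and a strong signal, and they hold only up to unspecified factors. We remove both requirements and determine the constants, for generalized linear models whose sub-Gaussian design has unknown covariance and whose noise has eight moments. We first show that augmenting the tangent space yields the error bound of Li, Cai, Chen and Xia from an arbitrary starting point. The only extra term is the energy of the singular values that are too small to be detected. Averaging Newton corrections along this trajectory then gives regret at most $\frac12\phi\,\df\log T$ plus a remainder, where $\df$ is the dimension of the Tucker manifold and $\phi$ is the dispersion of the model. The remainder depends neither on the horizon $T$ nor on the singular values, and is $O(d^{m/2})$ for order-$m$ tensors of side $d$ and bounded rank. The algorithm makes one pass, runs in polynomial time, and needs to know neither the horizon nor the rank. A matching lower bound shows that the coefficient of $\log T$ cannot be improved, even with unlimited computation.
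\end{abstract}

\section{Introduction}\label{sec:intro}
Covariates in the form of multi-way arrays arise in neuroimaging \citep{zhou2013}, online advertising \citep{wen2023} and space weather monitoring \citep{li2023}. A standard model lets the response depend on the inner product of the covariate with an unknown tensor $\bT^*$ of size $d_1\times\cdots\times d_m$ and low Tucker rank $\br$. The number of parameters then falls from $d^*:=d_1\cdots d_m$ to at most $\dof:=r_1\cdots r_m+\sum_jd_jr_j$.

Offline estimation in this model has been studied extensively. Gradient descent on the factors \citep{han2022}, scaled gradient descent \citep{tong2022} and Riemannian methods \citep{luo2022} converge from a spectral initialization. For side length $d$ and a design with independent entries, this initialization takes about $d^{m/2}$ observations, multiplied by factors that depend on the rank and the spectrum of $\bT^*$. \citet{luo2022} gave low-degree evidence that polynomial-time methods cannot improve the exponent $m/2$. Convex relaxation of a balanced unfolding needs no initialization, but uses about $d^{\lceil m/2\rceil}$ observations \citep{mu2014}.

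The closest work to ours is \citet{li2023}, which introduced online Riemannian gradient descent (oRGrad). Its main result, Theorem~1 there, states that with step size $\eta$ and noise level $\sigma$,
\begin{equation}\label{eq:source}
\fro{\bT_t-\bT^*}^2\le 2(1-c\eta)^t\fro{\bT_0-\bT^*}^2+C\eta\,\dof\,\sigma^2 .
\end{equation}
The theorem assumes $\fro{\bT_0-\bT^*}\le c\lmin$ and a lower bound on $\lmin/\sigma$, where $\lmin$ is the smallest nonzero singular value of the unfoldings of $\bT^*$. For linear models, the same paper deduces a regret of order $\max\{\sigma^2\log^4d,\lmin^2\}\,\dof\log T$, counted from the warm start. \citet{wen2023} analyzed factorized stochastic gradient descent and online inference, also under initialization and signal strength conditions.

These results leave two questions open. The first is what can be guaranteed from the beginning of the stream. The regression initializers of \citet{li2023} rest on the identity $\EE\inp{\bX}{\bT^*}\bX=\bT^*$. For the anisotropic designs allowed in their Theorem~1, the left side need not even have low rank. The second question is the true coefficient of $\log T$. In a regular model with $k$ parameters, the optimal regret under logarithmic loss is $\frac k2\log T+O(1)$, and Bayes mixtures attain it \citep{rissanen1984,clarke1990}. Low-rank tensors do not form a regular model, since $\lmin$ can be arbitrarily small. Moreover, at every large time there are tensors that no known polynomial-time method estimates at the minimax rate. One might therefore expect efficient algorithms to pay $d^{m/2}\log T$ in the worst case. We show that they need not.

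\paragraph*{Our contributions}
Let $\df\le\dof$ be the dimension of the manifold of rank-$\br$ tensors. Let $\phi$ be the dispersion, which equals the noise variance in linear regression and $1$ in logistic regression. The quantity $D$, defined in \eqref{eq:DN}, is essentially $(d^*)^{1/2}$.
\begin{enumerate}[label=(\alph*)]
\item We prove \eqref{eq:source} for an augmented version of oRGrad, with \emph{no condition on the initial error, the signal strength or the condition number} (Theorem~\ref{thm:main}). The bound gains one term: the energy of the singular values whose squares are below $C\eta D\sigma^2$. Approximately low-rank tensors are also covered.

\item We replace the unspecified factor in the statistical error by the parametric constant. From a cold start, the excess risk at time $T$ is at most $(1+o(1))\,\phi\,\df/(2T)$ once $T$ exceeds $(\dof+\rmax D)/\lmin^2$ by logarithmic factors (Theorem~\ref{thm:risk}).

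\item Our main result is a one-pass, polynomial-time algorithm whose regret satisfies
\begin{equation}\label{eq:intro-regret}
R_T\le \frac{\phi\,\df}{2}\log\Big(1+\frac{T}{\dof+\rmax D}\Big)+C\rmax(D+\dof)
\end{equation}
for \emph{every} horizon and \emph{every} tensor of bounded norm. Here $\df$, $\dof$ and $\rmax$ refer to the true rank, which the algorithm need not know (Theorems~\ref{thm:regret} and~\ref{thm:rank}).

\item For likelihood losses, a lower bound matches the first term of \eqref{eq:intro-regret}, including its constant (Theorem~\ref{thm:lower}). Thus the computational difficulty of tensor problems has only an additive effect on the minimax regret.
\end{enumerate}
Table~\ref{tab} compares these guarantees with earlier ones.

\begin{table}[t]
\centering\small
\begin{tabular}{cccc}
\textbf{Algorithm}&\textbf{Warm start}&\textbf{Excess risk at time $T$}&\textbf{Regret}\\\hline\hline
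oRGrad \citep{li2023}&Required&$O(\sigma^2\dof\log d/T)$&$O(T^{1/2})$\\\hline
Adaptive-oRGrad (ibid.)&Required&$O(\sigma^2\dof/T)$&$O\big((\sigma^2\log^4d\vee\lmin^2)\dof\log T\big)$\\\hline
SGD \citep{wen2023}&Required&$O(\sigma^2\dof/T^{\alpha})$, $\alpha<1$&N/A\\\hline
\emph{This paper}&Not required&$(1+o(1))\,\phi\,\df/(2T)$&$\frac12\phi\,\df\log T+O\big(\rmax(D+\dof)\big)$\\\hline
\end{tabular}
\caption{Guarantees for online tensor linear regression. The risk column assumes that $T$ is large relative to the signal strength. The regret bound in the last row is uniform over all signal strengths.}\label{tab}
\end{table}

Several ingredients are borrowed. Working at an inflated rank to cope with ill-conditioned losses follows \citet{jain2014}. Combining approximate projections of the gradient and of the iterate follows \citet{hegde2016}. Tangent spaces are enlarged by normal directions in \citet{schneider2015} and \citet{gao2023}, and Gram matrices are estimated from independent observations in \citet{xia2019}. Averaging for efficiency is classical \citep{polyak1992}, and \citet{wen2023} average corrected tensor iterates for inference. Our analysis rests on two further facts. The augmented step satisfies a contraction inequality at every point, with no spectral gap. Also, the bias caused by a singular value $\lambda$ has a total cost over time that is bounded independently of $\lambda$.

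\section{Methodology}\label{sec:method}
\subsection{Background and notations}
Tensors have order $m\ge2$ and are written as $\bT,\bX,\ldots$. The norms $\fro\cdot$, $\op\cdot$ and $\|\cdot\|_*$ are the Frobenius, operator and nuclear norms. For a random tensor, $\Lp{\bA}{p}:=(\EE\fro{\bA}^p)^{1/p}$. The mode-$j$ unfolding $\calM_j(\bT)$ has size $d_j\times d_j^-$, where $d_j^-:=d^*/d_j$. For $1\le r_j\le d_j$, the set $\MM_\br$ consists of the tensors whose $j$-th unfolding has rank at most $r_j$ for all $j$. Put $r^*:=r_1\cdots r_m$ and
\begin{equation}\label{eq:DN}
\df:=r^*+\sum_{j}r_j(d_j-r_j),\qquad D:=\Big\{d^*\Big(1+\frac{\log d^*}{\dmin}\Big)\Big\}^{1/2},\qquad N:=\dof+\rmax D .
\end{equation}
We have $1\le D\le d^*$, and $D\le(2d^*)^{1/2}$ whenever $\dmin\ge\log d^*$.

The map $\Pi_B$ is the projection onto the Frobenius ball of radius $B$. It is a rescaling, so it preserves ranks. The map $\hosvd_\br$ projects each mode of a tensor onto the top $r_j$ left singular vectors of its $j$-th unfolding. It satisfies \citep{delathauwer2000}
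\begin{equation}\label{eq:hosvd}
\fro{\hosvd_\br(\bA)-\bA}^2\le\sum_j\sum_{k>r_j}\sigma_k^2(\calM_j(\bA))\le m\min_{\bM\in\MM_\br}\fro{\bA-\bM}^2 .
\end{equation}
Let $\lambda_{j,k}$ be the $k$-th largest singular value of $\calM_j(\bT^*)$. We write $\sum_\lambda$ for a sum over all nonzero $\lambda_{j,k}$, counted with multiplicity. For $u\ge0$ define
\[
\tail_j(u):=\sum_k\lambda_{j,k}^2\,\mathbf 1\{k>r_j\text{ or }\lambda_{j,k}^2\le u\},\qquad \tail(u):=\sum_j\tail_j(u).
\]

\subsection{Generalized tensor regression and regret}
The observations $\fD_t=(\bX_t,Y_t)$, $t=0,1,\ldots$, are i.i.d.\ copies of $\fD=(\bX,Y)$. The loss is $\ell(\bT,\fD)=h(\inp{\bX}{\bT},Y)$, and primes denote derivatives of $h$ in its first argument. The excess risk is $F(\bT):=\EE[\ell(\bT,\fD)-\ell(\bT^*,\fD)]$. At time $t$, a learner announces a number $\widehat\theta_t$ after seeing $\fD_0,\ldots,\fD_{t-1}$ and $\bX_t$. Its regret is
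\[
R_T:=\sum_{t=0}^{T-1}\EE\big[h(\widehat\theta_t,Y_t)-h(\inp{\bX_t}{\bT^*},Y_t)\big].
\]
If $\widehat\theta_t=\inp{\bX_t}{\bT_t}$ for an estimate $\bT_t$ built from the past, then $R_T=\sum_{t<T}\EE F(\bT_t)$.

The noise is $\xi:=h'(\inp{\bX}{\bT^*},Y)$. The \emph{dispersion} $\phi$ is the smallest number such that
\begin{equation}\label{eq:phi}
\EE\,\xi^2\inp{\bX}{\bM}^2\le\phi\,\EE\,h''(\inp{\bX}{\bT^*},Y)\inp{\bX}{\bM}^2\qquad\text{for all }\bM .
\end{equation}

\begin{example}[linear regression]\label{ex:lin}
Here $h(\theta,y)=(\theta-y)^2/2$. If $Y-\inp{\bX}{\bT^*}$ is centered and independent of $\bX$, then $\phi$ is its variance.
\end{example}
\begin{example}[logistic regression]\label{ex:log}
Here $h(\theta,y)=\log(1+e^\theta)-y\theta$, and $Y$ is binary with log-odds $\inp{\bX}{\bT^*}$. Then $|\xi|\le1$ and $\phi=1$.
\end{example}
\begin{example}[Poisson regression]\label{ex:poi}
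Here $h(\theta,y)=e^\theta-y\theta/I$, and $Y$ is Poisson with mean $I\exp\inp{\bX}{\bT^*}$ for an intensity $I\ge1$. Then $\phi=1/I$.
\end{example}

\subsection{Augmented online Riemannian gradient descent}
Let $\UU_j$ and $\VV_j$ be the column and row spaces of $\calM_j(\bT)$. For subspaces $\WW_j\supseteq\UU_j$ define
\begin{equation}\label{eq:L}
\LL(\bT;\WW):=(\WW_1\otimes\cdots\otimes\WW_m)\oplus\bigoplus_{j=1}^m\calM_j^{-1}(\WW_j^\perp\otimes\VV_j).
\end{equation}
The summands are orthogonal because $\VV_j\subseteq\bigotimes_{i\ne j}\UU_i$, and the space contains $\bT$. The choice $\WW_j=\UU_j$ gives the usual tangent space $\TT(\bT)$, with $\TT(\mathbf 0)=\{\mathbf 0\}$.

The space \eqref{eq:L} also equals $\bigotimes_j\WW_j+\sum_j\calM_j^{-1}(\RR^{d_j}\otimes\VV_j)$, so it grows with the $\WW_j$. Taking $\dim\WW_j=r_j$ shows that
\begin{equation}\label{eq:dim}
\dim\TT(\bT)\le\df\qquad\text{for every }\bT\in\MM_\br .
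\end{equation}

Algorithm~\ref{alg:aug} learns $\WW_j$ from the gradient at the current iterate. It works at the ranks $\rho_j:=\min\{Kr_j,d_j\}$. The constants $K$ and $\beta$ are fixed in Appendix~\ref{pf:main}. We write $\bT_t:=\bT^{(k)}$ when time $t$ lies in block $k$. A single gradient enters the update with weight $\eta=\beta/n_k$, which is the step size.

\begin{algorithm}[H]
\caption{Augmented oRGrad}\label{alg:aug}
\begin{algorithmic}
\State \textbf{Input:} any $\bT^{(0)}\in\MM_\br$ with $\fro{\bT^{(0)}}\le B$, for instance $\mathbf 0$; block sizes $n_0,n_1,\ldots$
\For{$k=0,1,2,\ldots$}
\State Read $3n_k$ observations; let $\bG,\bG',\bG''$ be the averages of $\nabla\ell(\bT^{(k)},\cdot)$ over the three thirds.
\State $\mGam_j\leftarrow\frac12\{\calM_j(\bG)\calM_j(\bG')^\top+\calM_j(\bG')\calM_j(\bG)^\top\}$ for each $j$.
\State $\WW_j\leftarrow\UU_j(\bT^{(k)})+{}$the span of eigenvectors of $\mGam_j$ for its $\rho_j$ largest eigenvalues.
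\State $\bT^{(k+1)}\leftarrow\Pi_B\,\hosvd_\brho\big(\bT^{(k)}-\beta\,\calP_{\LL(\bT^{(k)};\WW)}\bG''\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph*{Newton correction}
Let $\bR\in\MM_\br$ be an \emph{anchor}, and let $\calP$ be the orthogonal projector onto $\TT(\bR)$. From $n$ observations form the operators
\begin{equation}\label{eq:A}
\widehat\calH:=\frac1n\sum_{i=1}^nh''(\inp{\bX_i}{\bR},Y_i)\,\inp{\calP\bX_i}{\cdot}\,\calP\bX_i,\qquad
\calA:=\widehat\calH^\dagger\,\mathbf 1\Big\{\widehat\calH\succeq\frac\gamma2\calP\Big\}.
\end{equation}
Here $\dagger$ is the pseudo-inverse and $\gamma$ is the curvature constant of Lemma~\ref{lem:reg}. A further observation $\fD$ yields the \emph{corrected point} $\bR-\calA\nabla\ell(\bR,\fD)$. A single corrected point is very noisy. However, its leading noise term lies in a space of dimension at most $\df$ and is optimally scaled there, whether or not that space is close to $\TT(\bT^*)$. Averages of corrected points therefore attain the exact constant.

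For fixed $m$, Algorithm~\ref{alg:aug} uses $O(d^*+\dmax^2)$ storage and amortized operations per observation. The correction adds $O(\dof^2)$ storage and $O(\rmax d^*+\dof^2)$ operations. No observation is stored.

\section{Online Generalized Tensor Regression from a Cold Start}\label{sec:main}
\begin{assumption}\label{as:X}
For all $\bM$, $\EE\inp{\bX}{\bM}^2\ge c_0\fro{\bM}^2$, where $c_0>0$. If $\fro{\bM}\le1$, then $\EE\exp(\inp{\bX}{\bM}^2/C_0^2)\le2$.
\end{assumption}
\begin{assumption}\label{as:h}
The function $h(\cdot,y)$ is three times continuously differentiable, with $|h''|+|h'''|\le C_he^{C_h|\theta|}$. For each $\alpha>0$ there is $\gamma_\alpha>0$ such that $h''(\theta,y)\ge\gamma_\alpha$ for all $|\theta|\le\alpha$ and all $y$.
\end{assumption}
\begin{assumption}\label{as:T}
We have $\fro{\bT^*}\le B$, $\EE(\xi\mid\bX)=0$ and $\Lp{\xi}{q}\le\sigma$ for some $q\ge8$.
\end{assumption}

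These assumptions are in force throughout. They cover Examples~\ref{ex:lin}--\ref{ex:poi}, provided the noise in Example~\ref{ex:lin} has eight moments. The constants $c,C$, those hidden in $\lesssim$, and the tuning constants depend only on $m,q,B,c_0,C_0,C_h$ and $\alpha\mapsto\gamma_\alpha$. In Theorems~\ref{thm:risk} and \ref{thm:regret}--\ref{thm:lower} and Lemma~\ref{lem:newton}, they may also depend on an upper bound for $\sigma$. They never depend on the dimensions, the ranks, the singular values or the horizon.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg:aug} with $n_k\equiv n$, and let $\eta=\beta/n$.
\begin{enumerate}[label=(\alph*)]
\item Suppose $\eta N\le c$. For any $\bT^*$, any input $\bT_0$ and any $T$, with probability at least $1-T\dmax^{-q/4}$, for all $t\le T$,
\begin{equation}\label{eq:main}
\fro{\bT_t-\bT^*}^2\le2(1-c\eta)^t\fro{\bT_0-\bT^*}^2+C\eta\,\dof\,\sigma^2+C\,\tail(C\eta D\sigma^2).
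\end{equation}
The right side also bounds $\Lp{\bT_t-\bT^*}{4}^2$ for every $t\ge0$.
\item Suppose instead that $\mathbf 0\neq\bT^*\in\MM_\br$, $\fro{\bT_0-\bT^*}\le c\lmin$ and $\eta\,\dof\max\{1,\sigma^2/\lmin^2\}\le c$. Then, with the same probability, \eqref{eq:main} holds for all $t\le T$ without its last term.
\end{enumerate}
\end{theorem}

If $\bT^*\in\MM_\br$ and $\lmin^2>C\eta D\sigma^2$, the last term vanishes and part (a) gives \eqref{eq:source} from any starting point. A singular value below this threshold costs only a multiple of its own square. Without noise, $O(N\log(1/\epsilon))$ observations reduce the error by a factor $\epsilon$, whatever the condition number of $\bT^*\in\MM_\br$. For comparison, the initializer for linear regression in \citet[Theorem~3]{li2023} needs a sample size at least cubic in the condition number. The one for Poisson regression (their Theorem~5) needs about $d^{\lceil m/2\rceil}$ observations and a large intensity.

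Part (b) shows that the larger step sizes permitted by a warm start remain available, with no logarithmic factors in the conditions. In both parts the constants are dimension-free. In \citet{li2023} they involve $\gamma_\alpha^{-1}$ at $\alpha\asymp\fro{\bT^*}\log^{1/2}\dmax$, which grows with the dimension in Examples~\ref{ex:log} and~\ref{ex:poi}.

These gains have a price. Our algorithm updates in blocks and keeps a few tensors of the size of one covariate. The smoothness and growth conditions in Assumption~\ref{as:h} are additional, and we do not track the dependence of the constants on the curvature of the loss. The entry-sampling designs of tensor completion are not treated here.

\subsection{The exact constant when the horizon is known}
Let $T_1=\lfloor T/\log T\rfloor$. Run Algorithm~\ref{alg:aug} from $\mathbf 0$ on the first $T_1$ observations with $n=\lfloor cT_1/\log T\rfloor$, and take the anchor $\bR=\hosvd_\br(\bT_{T_1})$. Compute $\calA$ from the next $T_1$ observations. Let $\widehat\bT$ be the image under $\Pi_{2B}$ of the average of the corrected points over the remaining $T-2T_1$ observations.

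\begin{theorem}\label{thm:risk}
Suppose $\mathbf 0\ne\bT^*\in\MM_\br$, $T\ge3$ and $T\ge CN\lmin^{-2}\log^8T$. Then
\[
\EE F(\widehat\bT)\le\frac{\phi\,\df}{2T}+\frac{C\,\dof}{T\log T}.
\]
\end{theorem}
For likelihood losses, the leading term is the classical asymptotic risk of maximum likelihood with $\df$ parameters. For bounded ranks and $\lmin\asymp1$, it is reached in one pass from $d^{m/2}$ observations, up to logarithmic factors.

\section{Exact Regret when Horizon and Rank are Unknown}\label{sec:regret}
\subsection{Adaptive step sizes}
As in \citet{li2023}, we halve the step size at geometrically spaced times. Let
\begin{equation}\label{eq:schedule}
n_k=n_0\,2^{\lfloor k/k_0\rfloor},\qquad n_0=\lceil CN\rceil .
\end{equation}

\begin{theorem}\label{thm:anytime}
Let $\bT^*\in\MM_\br$ and fix $a\ge2$. There are constants $k_0$ and $C_a$, depending also on $a$, such that Algorithm~\ref{alg:aug} with schedule \eqref{eq:schedule} satisfies, for all $t\ge0$,
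\[
\Lp{\bT_t-\bT^*}{4}^2\le C_a\bigg[\frac{\sigma^2\dof}{t+N}+\Big(\frac{N}{t+N}\Big)^a\fro{\bT_0-\bT^*}^2+\sum_\lambda\lambda^2\min\Big\{1,\frac{\sigma^2D}{\lambda^2(t+N)}\Big\}^a\bigg].
\]
\end{theorem}
A singular value $\lambda$ contributes $\lambda^2$ per round for about $\sigma^2D/\lambda^2$ rounds, and its contribution then decays quickly. Its total cost is $O(\sigma^2D)$, regardless of $\lambda$.

\subsection{The exact coefficient of the logarithm}
Algorithm~\ref{alg:avg} averages corrected points along the whole trajectory. Its output need not have low rank.

\begin{algorithm}[H]
\caption{Averaged Newton corrections -- \emph{if the horizon is unknown}}\label{alg:avg}
\begin{algorithmic}
\State Run Algorithm~\ref{alg:aug} from $\mathbf 0$ with schedule \eqref{eq:schedule} and $a=2$. Set $\bR^{(0)}=\mathbf 0$, $\calA^{(0)}=0$, $\widehat\bT_0=\mathbf 0$.
\For{$k=0,1,2,\ldots$}
\State $\bR^{(k+1)}\leftarrow\hosvd_\br(\bT^{(k)})$.
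\For{$t$ in block $k$}
\State Predict with $\widehat\bT_t$, and set $\bO_t\leftarrow\bR^{(k)}-\calA^{(k)}\nabla\ell(\bR^{(k)},\fD_t)$.
\State $\widehat\bT_{t+1}\leftarrow\Pi_{2B}\big(\frac1{t+1}\sum_{l\le t}\bO_l\big)$.
\State Add the term of $\fD_t$ to the sum in \eqref{eq:A} for the anchor $\bR^{(k+1)}$.
\EndFor
\State Obtain $\calA^{(k+1)}$ from \eqref{eq:A}.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:regret}
For every $\bT^*\in\MM_\br$ and every $T\ge1$, the regret of Algorithm~\ref{alg:avg} satisfies
\begin{equation}\label{eq:regret}
R_T\le\frac{\phi\,\df}{2}\log\Big(1+\frac TN\Big)+C\rmax(D+\dof).
\end{equation}
\end{theorem}

\subsection{Adaptation to the rank}
Let $\KK$ be a set of candidate rank vectors, and let $\widehat\bT_t^{\bs}$ be the output of Algorithm~\ref{alg:avg} run with rank $\bs\in\KK$. We combine these outputs by potential-based weights \citep{cesa2006} with a second-order correction, in the spirit of \citet{wintenberger2017}. Since the noise may have few moments, we use the potential $\Phi(z):=z+(z^2+L^2)^{1/2}$, where $L$ is a large constant. Put $\pi_\bs:=(s_1\cdots s_m)^{-1-1/m}$ and $Z_0^\bs:=0$. At time $t$, predict with $\widetilde\bT_t$ and then update, according to
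\begin{equation}\label{eq:agg}
\widetilde\bT_t:=\frac{\sum_\bs\pi_\bs\Phi'(Z_t^\bs)\widehat\bT_t^\bs}{\sum_\bs\pi_\bs\Phi'(Z_t^\bs)},\qquad
Z_{t+1}^\bs:=Z_t^\bs+\inp{\nabla\ell(\widetilde\bT_t,\fD_t)}{\widetilde\bT_t-\widehat\bT_t^\bs}-\frac\gamma2\fro{\widetilde\bT_t-\widehat\bT_t^\bs}^2 .
\end{equation}

\begin{theorem}\label{thm:rank}
The learner \eqref{eq:agg} satisfies \eqref{eq:regret} for every $T$ and every $\br\in\KK$ such that $\bT^*\in\MM_\br$. The constant $C$ does not depend on $\KK$.
\end{theorem}
The learner runs $|\KK|$ copies of Algorithm~\ref{alg:avg}. There are only $d^*$ rank vectors in all. Including all of them gives a polynomial-time learner that uses no information about the rank.

\subsection{Lower bound}
Call the model \emph{correctly specified} if two conditions hold. First, $y\mapsto\exp\{-h(\theta,y)/\phi\}$ is a probability density for every $\theta$, with respect to a fixed measure. Second, it is the density of $Y$ given $\bX$ when $\theta=\inp{\bX}{\bT^*}$. This is the case, with the same $\phi$ as before, in Example~\ref{ex:lin} with Gaussian noise and in Examples~\ref{ex:log} and~\ref{ex:poi}.

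\begin{theorem}\label{thm:lower}
Suppose that the model is correctly specified and that Assumptions~\ref{as:X}--\ref{as:T} hold uniformly over $\{\bT^*\in\MM_\br:\fro{\bT^*}\le B\}$. Suppose also that $r_j^2\le r^*$ for all $j$, as is true of the Tucker rank of any tensor. Then, for every learner and every $T$,
\[
\sup_{\bT^*\in\MM_\br,\ \fro{\bT^*}\le B}R_T\ \ge\ \frac{\phi\,\df}{2}\Big\{\log\Big(1+\frac TN\Big)-C\log(2\rmax)\Big\}.
\]
\end{theorem}

By Theorems~\ref{thm:regret} and~\ref{thm:lower}, the minimax regret in these three models is
\[
\frac{\phi\,\df}{2}\log\Big(1+\frac TN\Big)+O\big(\rmax(D+\dof)\big),
\]
with or without the restriction to polynomial time.

\paragraph*{The size of the remainder}
For equal sides, bounded ranks and $m\ge3$, the remainder is $O(d^{m/2})$. It exceeds the logarithmic term unless $T$ is very large, but it is unlikely that an efficient learner can do much better. Indeed, by convexity, the average of the first $T$ estimates has expected excess risk at most $R_T/T$. A regret of $O(d^{m/2-\epsilon}\log T)$ would thus give a consistent estimator from $d^{m/2-\epsilon/2}$ observations, against the low-degree evidence of \citet{luo2022}. We do not prove a computational lower bound.

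\appendix
\section{Technical Lemmas}
Let $\calH(\bT)$ be the Hessian of $F$, so that $\inp{\bM}{\calH(\bT)\bM}=\EE\,h''(\inp{\bX}{\bT},Y)\inp{\bX}{\bM}^2$. Write $\calH:=\calH(\bT^*)$ and $\|\bM\|_\calH^2:=\inp{\bM}{\calH\bM}$. Note that $\nabla F(\bT^*)=\EE\,\xi\bX=\mathbf 0$.

\begin{lemma}\label{lem:reg}
There are constants $0<\gamma\le\mu$ such that, for all $\bT,\bT'$ of norm at most $2B$,
\begin{gather*}
\gamma\calI\preceq\calH(\bT)\preceq\mu\calI,\qquad \op{\calH(\bT)-\calH(\bT')}\lesssim\fro{\bT-\bT'},\\
\Lp{h''(\inp{\bX}{\bT},Y)}{8}\lesssim1,\qquad\Lp{h'(\inp{\bX}{\bT},Y)-\xi}{q}\lesssim\fro{\bT-\bT^*}.
\end{gather*}
Moreover, $\Lp{\calP\bX}{8}^2\lesssim\operatorname{rank}\calP$ for every orthogonal projector $\calP$. Finally, for every tensor $\bDel$,
\begin{equation}\label{eq:taylor}
F\big(\Pi_{2B}(\bT^*+\bDel)\big)\le\tfrac12\|\bDel\|_\calH^2+C\fro{\bDel}^3 .
\end{equation}
\end{lemma}
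\begin{proof}
By Assumption~\ref{as:X}, for each fixed $p$ we have $\Lp{\inp{\bX}{\bM}}{p}\lesssim\fro{\bM}$ and $\Lp{e^{C_h|\inp{\bX}{\bT}|}}{p}\lesssim1$. Between $\inp{\bX}{\bT}$ and $\inp{\bX}{\bT'}$, both $|h''|$ and $|h'''|$ are at most $C_h(e^{C_h|\inp{\bX}{\bT}|}+e^{C_h|\inp{\bX}{\bT'}|})$. This justifies differentiation under the expectation. The upper bounds in the first display follow from the mean value theorem and H\"older's inequality.

For $\fro{\bM}=1$, positivity of $h''$ and Cauchy--Schwarz give
\[
\inp{\bM}{\calH(\bT)\bM}\ge\gamma_\alpha\big\{c_0-\Lp{\inp{\bX}{\bM}}{4}^2\,\PP(|\inp{\bX}{\bT}|>\alpha)^{1/2}\big\}.
\]
This is at least $\gamma:=\gamma_\alpha c_0/2$ when $\alpha$ is a large constant. For $\calP\bX$, expand $\fro{\calP\bX}^2$ in an orthonormal basis and use the triangle inequality in $L_4$.

If $\fro{\bT^*+\bDel}\le2B$, then \eqref{eq:taylor} is Taylor's formula. Otherwise $\fro{\bDel}\ge B$, and the left side is at most $9\mu B^2/2\lesssim\fro{\bDel}^3$.
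\end{proof}

The next lemma is a version of the tangent space error bounds of \citet{koch2010} and \citet{luo2022} that needs no spectral gap and uses the nuclear norm.

\begin{lemma}\label{lem:normal}
Let $\calP$ be the projector onto $\LL(\bT;\WW)$, and put $\delta=\fro{\bT-\bT^*}$ and $\mE_j=\mP_{\UU_j}^\perp\calM_j(\bT^*)\mP_{\VV_j}^\perp$. There are orthogonal projectors $\mQ_j$ such that
\begin{equation}\label{eq:normal}
(\calI-\calP)\bT^*=\sum_j\calM_j^{-1}\big(\mP_{\WW_j}^\perp\mE_j\mQ_j\big).
\end{equation}
For each $j$ and $u\ge0$ we can write $\mE_j=\mE_j'+\mE_j''$ with
\[
\|\mE_j'\|_*\le\sqrt{r_j}\,\delta,\qquad\sqrt u\,\|\mE_j'\|_*\le\delta^2,\qquad\fro{\mE_j''}^2\le\tail_j(u).
\]
Moreover, $\fro{(\calI-\calP)\bT^*}$ is bounded by each of $\delta$, $\ \sum_\lambda\min\{\lambda,\delta^2/\lambda\}$ and, if $\bT^*\ne\mathbf 0$, $m\delta^2/\lmin$.
\end{lemma}
\begin{proof}
Let $\mQ_j$ act on $\RR^{d_j^-}$ as $\mP_{\WW_i}$ in the modes $i<j$ and as the identity in the modes $i>j$. By telescoping,
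\begin{equation}\label{eq:telescope}
\bT^*-\bT^*\times_{j=1}^m\mP_{\WW_j}=\sum_j\calM_j^{-1}\big(\mP_{\WW_j}^\perp\calM_j(\bT^*)\mQ_j\big).
\end{equation}
The remaining summands of $\calP\bT^*$ are $\calM_j^{-1}(\mP_{\WW_j}^\perp\calM_j(\bT^*)\mP_{\VV_j})$. Since $\VV_j$ lies in the range of $\mQ_j$, we have $\mQ_j-\mP_{\VV_j}=\mP_{\VV_j}^\perp\mQ_j$. Also $\mP_{\WW_j}^\perp=\mP_{\WW_j}^\perp\mP_{\UU_j}^\perp$. This proves \eqref{eq:normal}.

Take a singular value decomposition $\calM_j(\bT^*)=\sum_k\lambda_{j,k}\bu_k\bv_k^\top$. Let $a_k=\|\mP_{\UU_j}^\perp\bu_k\|\le1$ and $b_k=\|\mP_{\VV_j}^\perp\bv_k\|\le1$. Both projectors annihilate $\calM_j(\bT)$, so
\[
\sum_k\lambda_{j,k}^2a_k^2\le\delta^2,\qquad\sum_k\lambda_{j,k}^2b_k^2\le\delta^2,\qquad\text{and hence}\quad\sum_k\lambda_{j,k}^2a_kb_k\le\delta^2 .
\]
The matrix $\mE_j$ is a sum of rank-one terms of norms $\lambda_{j,k}a_kb_k$. Let $\mE_j'$ collect those with $k\le r_j$ and $\lambda_{j,k}^2>u$. Its first bound follows from the first inequality above and Cauchy--Schwarz, and its second from the third inequality. The matrix $\mE_j''$ is a projection of a matrix with squared Frobenius norm $\tail_j(u)$.

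The bound $\delta$ holds because $\calP\bT=\bT$. The other two follow from $\fro{\mE_j}\le\sum_k\lambda_{j,k}a_kb_k$. Each nonzero term of this sum is at most $\min\{\lambda_{j,k},\delta^2/\lambda_{j,k}\}$, and the whole sum is at most $\delta^2/\lmin$.
\end{proof}

\begin{lemma}\label{lem:retract}
Let $\bM\in\MM_\br$ and let $K\ge2$ be an integer. For every tensor $\bA$,
\[
\fro{\hosvd_\brho(\bA)-\bM}\le\Big(1+\frac{2m}{\sqrt{K-1}}\Big)\fro{\bA-\bM}.
\]
\end{lemma}
\begin{proof}
Write $e=\fro{\bA-\bM}$ and $\bA'=\hosvd_\brho(\bA)=\bA\times_{j=1}^m\mP_j$. Since $\bA'$ is an orthogonal projection of $\bA$,
\[
\fro{\bA'-\bM}^2=e^2-\fro{\bA-\bA'}^2+2\inp{\bM}{\bA-\bA'}.
\]
Telescoping as in \eqref{eq:telescope} gives $|\inp{\bM}{\bA-\bA'}|\le\sum_j\|\mP_j^\perp\calM_j(\bM)\|_*\op{\mP_j^\perp\calM_j(\bA)}$. The terms with $\rho_j=d_j$ vanish.

For the other terms, $\sum_{k>r_j}\sigma_k^2(\calM_j(\bA))\le e^2$. Thus $\op{\mP_j^\perp\calM_j(\bA)}\le e/\sqrt{(K-1)r_j}$ and $\fro{\mP_j^\perp\calM_j(\bA)}\le e$. The matrix $\mP_j^\perp\calM_j(\bM)$ therefore has Frobenius norm at most $2e$, and nuclear norm at most $2e\sqrt{r_j}$. Altogether, $\fro{\bA'-\bM}^2\le(1+4m/\sqrt{K-1})e^2$.
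\end{proof}

The following bound uses self-normalization, in the spirit of \citet{pena2004}. The multiplier $g$ may depend on $\bX$.

\begin{lemma}\label{lem:conc}
Let $(g_i,\bX_i)$, $i\le n$, be i.i.d.\ copies of $(g,\bX)$ with $\Lp{g}{q}\le s$, and let $\bZ=n^{-1}\sum_i(g_i\bX_i-\EE g\bX)$. Fix $p\ge1$ and at most $e^p$ tensors $\bV$ with $\fro{\bV}\le1$. There is a random variable $\Omega\ge0$ such that
\[
\max_{\bV}\inp{\bZ}{\bV}\lesssim s\sqrt{p/n}\,(1+\Omega),\qquad\PP(\Omega>0)+\EE\Omega^4\lesssim e^{-p}+n^{-q/4}.
\]
\end{lemma}
\begin{proof}
We may assume $s>0$. Put $x=\inp{\bX}{\bV}$ and $b=C_0^2/2$. With $w=x-2b\tau g$,
\[
\frac{\partial^2}{\partial\tau^2}\,e^{\tau gx-b\tau^2g^2}\le g^2w^2e^{-w^2/(4b)}e^{x^2/(4b)}\le\frac{4b}{e}\,g^2e^{x^2/(4b)}.
\]
By Cauchy--Schwarz, $\EE g^2e^{x^2/(4b)}\le\sqrt2s^2$. Taylor's formula at $\tau=0$ thus gives, for all $\tau$,
\[
\EE e^{\tau gx-b\tau^2g^2}\le1+\tau\EE gx+2b\tau^2s^2\le\exp(\tau\EE gx+2b\tau^2s^2).
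\]
Take $\tau=s^{-1}\sqrt{p/n}$, and let $G=(ns^2)^{-1}\sum_ig_i^2$. The variable
\[
J:=\max_{\bV}s^{-1}\sqrt{pn}\,\inp{\bZ}{\bV}-bpG-2bp
\]
satisfies $\EE e^J\le e^p$. Hence $\PP(J>2p+u)\le e^{-p-u}$ for $u\ge0$. The first claim holds with $\Omega=(J-2p)_++(G-2)_+$.

Since $\EE G\le1$, we have $(G-2)_+\le|G-\EE G|\,\mathbf 1\{|G-\EE G|\ge1\}$. The Marcinkiewicz--Zygmund inequality gives $\EE|G-\EE G|^{q/2}\lesssim n^{-q/4}$. As $q/2\ge4$, the second claim follows.
\end{proof}

\begin{lemma}[One Newton correction]\label{lem:newton}
Fix an anchor $\bR\in\MM_\br$ with $\fro{\bR}\le B$, and let $\delta=\fro{\bR-\bT^*}$. Let $\calA$ be computed by \eqref{eq:A} from $n\ge C\,\dof$ observations, and let $\fD$ be independent of them. Then
\[
\bR-\calA\nabla\ell(\bR,\fD)-\bT^*=\bB+\bU+\bW,
\]
where $\bB$ is a function of $\calA$, both $\bU$ and $\bW$ have mean zero given the $n$ observations, and
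\begin{gather*}
\EE\|\bU\|_\calH^2\le\phi\,\df,\qquad\Lp{\bW}{2}^2\lesssim\dof\,(\dof/n+\delta^2),\qquad\Lp{\bU+\bW}{4}^2\lesssim\dof,\\
\fro{\bB}\lesssim\delta,\qquad\Lp{\bB}{2}\lesssim\fro{(\calI-\calP)\bT^*}+\dof/n+\delta^2 .
\end{gather*}
\end{lemma}
\begin{proof}
Let $\calJ=(\calP\calH\calP)^\dagger$. Then $\calJ\calH\calP=\calP$, $\op{\calJ}\le1/\gamma$ and $\op{\calA}\le2/\gamma$. Also $\calJ=\calJ\calP$ and $\calA=\calA\calP$.

We use Theorem~3.1 of \citet{oliveira2013}. Let $\mA_1,\ldots,\mA_n$ be i.i.d.\ positive semidefinite $p\times p$ matrices such that, for some $\kappa>1$, $\Lp{\bv^\top\mA_1\bv}{2}\le\kappa\,\EE\bv^\top\mA_1\bv$ for all $\bv$. The theorem states that, for $\zeta\in(0,1)$, with probability at least $1-\zeta$,
\[
\frac1n\sum_i\mA_i\succeq\Big(1-7\kappa\sqrt{\{p+2\log(2/\zeta)\}/n}\Big)\EE\mA_1 .
\]
By Lemma~\ref{lem:reg}, the summands of $\widehat\calH$, viewed on $\TT(\bR)$, satisfy the hypothesis with a constant $\kappa$. Their mean is $\calP\calH(\bR)\calP\succeq\gamma\calP$. So the indicator in \eqref{eq:A} equals one with probability at least $1-2e^{-cn}$.

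Fix a tensor $\bM$ and put $\bV=\calJ\bM$, so that $\calP\calH\bV=\calP\bM$ and $\fro{\bV}\le\fro{\calP\bM}/\gamma$. If the indicator is one, then $(\calA-\calJ)\bM=\calA(\calP\calH\bV-\widehat\calH\bV)$. Otherwise $(\calA-\calJ)\bM=-\bV$. By Lemma~\ref{lem:reg}, $\fro{\calP\calH\bV-\EE\widehat\calH\bV}\lesssim\delta\fro{\bV}$ and
\[
\EE\fro{\widehat\calH\bV-\EE\widehat\calH\bV}^2\le n^{-1}\EE\big[h''(\inp{\bX}{\bR},Y)^2\inp{\bX}{\bV}^2\fro{\calP\bX}^2\big]\lesssim\dof\,\fro{\bV}^2/n .
\]
Therefore
\begin{equation}\label{eq:AJ}
\EE\fro{(\calA-\calJ)\bM}^2\lesssim(\dof/n+\delta^2)\fro{\calP\bM}^2 .
\end{equation}

Now define $\bB=\bR-\bT^*-\calA\nabla F(\bR)$, $\ \bU=-\xi\calJ\bX$ and
\[
\bW=\xi(\calJ-\calA)\bX-\calA\{\nabla\ell(\bR,\fD)-\xi\bX-\nabla F(\bR)\}.
\]
The decomposition and the centering are immediate. By \eqref{eq:phi} and \eqref{eq:dim},
\[
\EE\|\bU\|_\calH^2\le\phi\operatorname{tr}(\calH\calJ\calH\calJ)=\phi\operatorname{tr}\calP\le\phi\,\df .
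\]
For the first term of $\bW$, apply \eqref{eq:AJ} conditionally on $\fD$ and use $\EE\,\xi^2\fro{\calP\bX}^2\lesssim\dof$. The second term has mean square $\lesssim\delta^2\dof$ by Lemma~\ref{lem:reg} and H\"older's inequality. Next, $\bU+\bW=-\calA\{\nabla\ell(\bR,\fD)-\nabla F(\bR)\}$. Its $L_4$ norm is $\lesssim\Lp{h'(\inp{\bX}{\bR},Y)}{8}\Lp{\calP\bX}{8}\lesssim\dof^{1/2}$.

Finally, $\fro{\bB}\le(1+2\mu/\gamma)\delta$. With $\bDel=\bR-\bT^*$,
\[
\bB=(\calI-\calJ\calH)\bDel+(\calJ-\calA)\calH\bDel-\calA\{\nabla F(\bR)-\calH\bDel\}.
\]
The first term equals $-(\calI-\calJ\calH)(\calI-\calP)\bT^*$, because $\calJ\calH\calP=\calP$ and $\calP\bR=\bR$. By \eqref{eq:AJ}, the second has $L_2$ norm $\lesssim\delta(\dof/n+\delta^2)^{1/2}\le\dof/n+\delta^2$. The third has norm $\lesssim\delta^2$ by Lemma~\ref{lem:reg}.
\end{proof}

We also use Burkholder's inequality: martingale differences $\bM_l$ in a Euclidean space satisfy $\Lp{\sum_l\bM_l}{4}^2\le C\sum_l\Lp{\bM_l}{4}^2$ with an absolute constant $C$.

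\section{Proofs}
\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
Set $\beta=\gamma/(2\mu^2)$ and $\varepsilon=\beta\gamma/16$. Choose an integer $K\ge2$ with $m\mu\sqrt{3/K}\le\gamma/8$ and $2m/\sqrt{K-1}\le\varepsilon$.

Fix a block and condition on the earlier blocks. Let $\bT\in\MM_\brho$ be the current iterate, $\delta=\fro{\bT-\bT^*}$ its error, and $\delta_+$ the error of the next iterate. Let $\calP$ be the projector onto $\LL(\bT;\WW)$. Put $\bS=\nabla F(\bT)$, and let $\bZ,\bZ',\bZ''$ be the differences between $\bG,\bG',\bG''$ and $\bS$. Write $\mS_j,\mZ_j,\mZ_j'$ for the unfoldings. By Lemma~\ref{lem:reg},
\[
\inp{\bS}{\bT-\bT^*}\ge\gamma\delta^2,\qquad\fro{\bS}\le\mu\delta .
\]

\noindent\textit{Step 1: The gradient outside $\WW_j$.}
Let $\mR_j$ be the projector onto the row space of $\mS_j$, and set
\[
\omega_j:=\op{\mZ_j\mR_j}^2+\op{\mZ_j'\mR_j}^2+\op{\mZ_j\mZ_j'^\top}.
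\]
For a unit vector $\bv$,
\[
\bv^\top\mGam_j\bv=\|\mS_j^\top\bv\|^2+\inp{\mS_j^\top\bv}{\mR_j(\mZ_j+\mZ_j')^\top\bv}+\bv^\top\mZ_j\mZ_j'^\top\bv .
\]
Applying $|xy|\le(x^2+y^2)/2$ to the middle term gives
\[
\tfrac12\mS_j\mS_j^\top-\omega_j\mI\preceq\mGam_j\preceq\tfrac32\mS_j\mS_j^\top+\omega_j\mI .
\]
Suppose that the unit vector $\bv$ is orthogonal to $\WW_j$. Then $\rho_j=Kr_j<d_j$, and $\bv^\top\mGam_j\bv$ is at most the $(\rho_j+1)$-th largest eigenvalue of $\mGam_j$. By the upper bound, this is at most $3\fro{\bS}^2/(2Kr_j)+\omega_j$. The lower bound now yields
\begin{equation}\label{eq:head}
\op{\mP_{\WW_j}^\perp\mS_j}\le\mu\delta\sqrt{3/(Kr_j)}+2\sqrt{\omega_j}.
\end{equation}

\noindent\textit{Step 2: Deterministic contraction.}
Apply Lemma~\ref{lem:normal} in mode $j$ with $u_j=(16m/\gamma)^2\omega_j$. With \eqref{eq:head}, this gives
\begin{align}
|\inp{\bS}{(\calI-\calP)\bT^*}|&\le\sum_j\Big\{\op{\mP_{\WW_j}^\perp\mS_j}\,\|\mE_j'\|_*+\fro{\bS}\fro{\mE_j''}\Big\}\notag\\
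&\le\frac\gamma8\delta^2+\frac\gamma8\delta^2+\mu\delta\sum_j\tail_j(u_j)^{1/2}\le\frac\gamma2\delta^2+C\sum_j\tail_j(u_j).\label{eq:key}
\end{align}
Since $\calP\bT=\bT$, we have $\inp{\calP\bS}{\bT-\bT^*}=\inp{\bS}{\bT-\bT^*}+\inp{\bS}{(\calI-\calP)\bT^*}$. Hence
\[
\fro{\bT-\beta\calP\bS-\bT^*}^2\le(1-\beta\gamma+\beta^2\mu^2)\delta^2+C\sum_j\tail_j(u_j),
\]
and $1-\beta\gamma+\beta^2\mu^2=1-8\varepsilon\le(1-4\varepsilon)^2$.

By \eqref{eq:hosvd}, $\bM=\hosvd_\br(\bT^*)$ is within $\tail(0)^{1/2}$ of $\bT^*$. The projection $\Pi_B$ does not increase the distance to $\bT^*$. So Lemma~\ref{lem:retract} gives $\delta_+\le(1+\varepsilon)\fro{\bT-\beta\calP\bG''-\bT^*}+3\tail(0)^{1/2}$. Therefore
\begin{equation}\label{eq:det}
\delta_+\le(1-3\varepsilon)\delta+C\Big\{\sum_j\tail_j(u_j)\Big\}^{1/2}+C\fro{\calP\bZ''}.
\end{equation}
Suppose that $\bT^*\in\MM_\br$ and $\delta\le\gamma\lmin/(2m\mu)$. Then the last bound of Lemma~\ref{lem:normal} gives \eqref{eq:key} without the tail term, and $\tail(0)=0$. In this case \eqref{eq:det} holds without its middle term.

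\medskip\noindent\textit{Step 3: Concentration.}
We apply Lemma~\ref{lem:conc} with $g=h'(\inp{\bX}{\bT},Y)$ and $s=\sigma+C\delta$. The unit sphere in dimension $k$ has a $\frac14$-net of at most $9^k$ points. A Euclidean norm, or an operator norm, is at most twice the corresponding maximum over such nets.

Let $\mR_j'$ be the projector onto the row space of $\mZ_j'$, so that $\op{\mZ_j\mZ_j'^\top}\le\op{\mZ_j\mR_j'}\op{\mZ_j'}$. Both $\mR_j$ and $\mR_j'$ have rank at most $d_j$, and $\mR_j'$ is independent of $\bZ$. Likewise, $\calP$ has rank at most $(2K)^m\dof$ and is independent of $\bZ''$. Conditioning on these projectors where necessary, we use the lemma with
\[
\begin{array}{ll}
p=p_j:=C(d_j+\log d^*)&\text{for }\op{\mZ_j\mR_j},\ \op{\mZ_j'\mR_j}\text{ and }\op{\mZ_j\mR_j'},\\[2pt]
p=p_j':=C(d_j+d_j^-+\log d^*)&\text{for }\op{\mZ_j'},\\[2pt]
p=C\,\dof&\text{for }\fro{\calP\bZ''}.
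\end{array}
\]
Since $\dof\ge\log d^*$, we can take $C$ so large that $e^{-p}\le(d^*)^{-q}$ in each case. The definition of $D$ and the inequality $\log d^*\le D$ give $p_j\le(p_jp_j')^{1/2}\lesssim D+d_j$.

Let $\Omega_*$ be the sum of the squares of the resulting $4m+1$ variables $\Omega$. Then
\begin{equation}\label{eq:conc}
\omega_j\lesssim(\sigma^2+\delta^2)\frac{D+d_j}{n}(1+\Omega_*),\qquad\fro{\calP\bZ''}^2\lesssim(\sigma^2+\delta^2)\frac{\dof}{n}(1+\Omega_*).
\end{equation}
If $n\ge\dmax$, then $\PP(\Omega_*>0)\lesssim\dmax^{-q/4}$. If $n\ge D$, then $\Lp{\Omega_*}{2}\lesssim(d^*)^{-q/2}+n^{-q/8}\lesssim1/D$.

For $x,y\ge0$ we have $\tail_j(x+y)\le\tail_j(2x)+2r_jy$, as one sees by treating $y\le x$ and $y>x$ separately. Use this with $x=C\sigma^2D/n$ and with $y$ equal to the rest of the bound on $u_j$ from \eqref{eq:conc}. Note that $\sum_jr_j(D+d_j)$ is at most $mN$, and also at most $2D\,\dof$. Then \eqref{eq:det} becomes
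\begin{equation}\label{eq:onestep}
\delta_+\le(1-3\varepsilon)\delta+C\,\tail(C\sigma^2D/n)^{1/2}+C\Big\{\frac{\sigma^2\dof+\delta^2N}{n}\,(1+D\Omega_*)\Big\}^{1/2}.
\end{equation}

\noindent\textit{Step 4: Iterating over blocks.}
Put $\psi(n)^2:=\sigma^2\dof/n+\tail(C\sigma^2D/n)$, and suppose $n\ge CN$ with $C$ large. By \eqref{eq:onestep}, the quantity $(1-2\varepsilon)\delta+C\psi(n)$ bounds $\delta_+$ on the event $\{\Omega_*=0\}$. It also bounds the conditional $L_4$ norm of $\delta_+$.

Let $\delta_k=\Lp{\bT^{(k)}-\bT^*}{4}$. Minkowski's inequality gives $\delta_{k+1}\le(1-2\varepsilon)\delta_k+C\psi(n_k)$. By convexity of the square,
\begin{equation}\label{eq:rec}
\delta_{k+1}^2\le(1-2\varepsilon)\delta_k^2+C\psi(n_k)^2 .
\end{equation}
The errors themselves obey the same recursion as long as $\Omega_*=0$ in every block. For $n_k\equiv n$, the recursion gives the bound $(1-2\varepsilon)^k\delta_0^2+C\psi(n)^2$. For $k=\lfloor t/(3n)\rfloor$ we have $(1-2\varepsilon)^k\le2\{1-2\varepsilon/(3n)\}^t$.

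At most $T/(3n)$ blocks are completed by time $T$, and $n$ exceeds a large constant. A union bound therefore gives failure probability at most $T\dmax^{-q/4}$. This proves (a).

For (b), we have $n\ge C\,\dof$. Suppose $\delta\le\gamma\lmin/(2m\mu)$ and $\Omega_*=0$. The end of Step~2 and \eqref{eq:conc} give $\delta_+\le(1-2\varepsilon)\delta+C\sigma(\dof/n)^{1/2}$. By the condition on $\eta$, this is again at most $\gamma\lmin/(2m\mu)$. Induction over the blocks and the same union bound finish the proof.\qed

\subsection{Proof of Theorem~\ref{thm:risk}}
Here $n\asymp T/\log^2T$ and $\lmin\le B$. The condition on $T$ therefore implies $\eta N\le c$, $\tail(C\eta D\sigma^2)=0$ and $T_1\ge C\,\dof$. It also forces $T$ to exceed a large constant. With a small enough constant in the definition of $n$, we have $(1-c\eta)^{T_1}\le1/T$.

Put $e=(\dof/T)^{1/2}\log T$, so that $e\lesssim\lmin/\log^3T$. Theorem~\ref{thm:main}(a) and \eqref{eq:hosvd} give $\Lp{\bR-\bT^*}{4}\lesssim e$. Let $\bDel$ be the error of the average before projection. Apply Lemma~\ref{lem:newton} conditionally on $\bR$, together with the bound $m\delta^2/\lmin$ of Lemma~\ref{lem:normal}. Since $\dof/T_1\lesssim e^2$,
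\[
(\EE\|\bDel\|_\calH^2)^{1/2}\le\Big(\frac{\phi\,\df}{T-2T_1}\Big)^{1/2}+Ce\Big(\frac{\dof}{T}\Big)^{1/2}+\frac{Ce^2}{\lmin}\le\Big(\frac{\phi\,\df}{T}\Big)^{1/2}+\frac{C}{\log T}\Big(\frac{\dof}{T}\Big)^{1/2}.
\]
The last step uses $\phi\lesssim\sigma^2\lesssim1$. Burkholder's inequality gives $\Lp{\bDel}{4}\lesssim e$, and $e^3\lesssim\dof/(T\log T)$. The claim follows from \eqref{eq:taylor}.\qed

\subsection{Proof of Theorem~\ref{thm:anytime}}
Choose $k_0$ with $(1-\varepsilon)^{k_0}\le2^{-a}$. For $i\le k$ we have $\log_2(n_k/n_i)\le(k-i)/k_0+1$, and hence $(1-\varepsilon)^{k-i}\le2^a(n_i/n_k)^a$. Iterating \eqref{eq:rec} and using $1-2\varepsilon\le(1-\varepsilon)^2$ gives
\[
\delta_k^2\le C_a\Big\{(n_0/n_k)^a\delta_0^2+\max_{i\le k}(n_i/n_k)^a\psi(n_i)^2\Big\}.
\]
For the two parts of $\psi(n_i)^2$ we use
\[
\Big(\frac{n_i}{n_k}\Big)^a\frac1{n_i}\le\frac1{n_k},\qquad\Big(\frac{n_i}{n_k}\Big)^a\mathbf 1\Big\{\lambda^2\le\frac{C\sigma^2D}{n_i}\Big\}\le\min\Big\{1,\frac{C\sigma^2D}{\lambda^2n_k}\Big\}^a .
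\]
Finally, $n_k\le t+n_0\le7k_0n_k$ when $t$ lies in block $k$, so $n_k\asymp t+N$.\qed

\subsection{Proof of Theorem~\ref{thm:regret}}
Write $\bar N:=\rmax(D+\dof)\ge N$, and define
\begin{gather*}
x_t:=\Big(\frac{\dof}{t+N}\Big)^{1/2},\qquad y_t:=\Big(\frac N{t+N}\Big)^{1/2},\qquad
f_t:=y_t^2+\Big(\sum_\lambda\min\Big\{\lambda,\frac{D}{\lambda(t+N)}\Big\}^2\Big)^{1/2},\\
g_t:=\min\Big\{x_t,\ \sum_\lambda\min\{\lambda,x_t^2/\lambda\}\Big\},\qquad z_t:=f_t+g_t .
\end{gather*}
The sums have at most $m\rmax$ terms, and $\min\{\lambda,u/\lambda\}^2\le u$. Hence $x_t+f_t\lesssim y_t\le1$.

\medskip\noindent\textit{Step 1: Decomposing the corrected points.}
For $t$ in block $k$, let $\bR_t=\bR^{(k)}$ and let $\calP_t$ be the projector onto $\TT(\bR_t)$. Since $n_{k-1}\asymp n_k\asymp t+N$ for $k\ge1$, Theorem~\ref{thm:anytime} and \eqref{eq:hosvd} give
\[
e_t:=\Lp{\bR_t-\bT^*}{4}\lesssim x_t+f_t\lesssim y_t .
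\]
This also holds in block $0$, where $y_t\asymp1$. By Lemma~\ref{lem:normal},
\[
\Lp{(\calI-\calP_t)\bT^*}{2}\le\min\Big\{e_t,\sum_\lambda\min\{\lambda,e_t^2/\lambda\}\Big\}\lesssim z_t .
\]
For the last inequality, note that $e_t\lesssim f_t$ if $f_t\ge x_t$, and $e_t\lesssim x_t$ otherwise.

For $k\ge1$, the anchor $\bR^{(k)}$ depends only on the blocks before block $k-1$, while $\calA^{(k)}$ uses the observations of block $k-1$. So Lemma~\ref{lem:newton} applies conditionally on the anchor, with $n=3n_{k-1}$. It gives $\bO_t-\bT^*=\bB_t+\bU_t+\bW_t$, where $(\bU_t)$ and $(\bW_t)$ are martingale differences and
\begin{equation}\label{eq:pieces}
\begin{gathered}
\EE\|\bU_t\|_\calH^2\le\phi\,\df,\qquad\Lp{\bW_t}{2}^2\lesssim\dof\,y_t^2,\qquad\Lp{\bU_t+\bW_t}{4}^2\lesssim\dof,\\
\Lp{\bB_t}{4}\lesssim y_t,\qquad\Lp{\bB_t}{2}\lesssim z_t .
\end{gathered}
\end{equation}
In block $0$, these bounds hold with $\bU_t=\bW_t=\mathbf 0$ and $\bB_t=-\bT^*$.

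\medskip\noindent\textit{Step 2: The risk at time $t$.}
Let $t\ge N$, $\bDel_t=t^{-1}\sum_{l<t}\bO_l-\bT^*$ and $\bar z_t=t^{-1}\sum_{l<t}z_l$. Note that $t^{-1}\sum_{l<t}y_l^2\le t^{-1}\sum_{l<t}y_l\lesssim y_t$. Orthogonality of martingale differences and \eqref{eq:pieces} give
\[
(\EE\|\bDel_t\|_\calH^2)^{1/2}\le(\phi\,\df/t)^{1/2}+C(\dof\,y_t/t)^{1/2}+C\bar z_t .
\]
Burkholder's inequality gives $\Lp{\bDel_t}{4}\lesssim y_t+(\dof/t)^{1/2}\lesssim y_t$. By \eqref{eq:taylor} and $\phi\lesssim1$,
\begin{equation}\label{eq:risk-t}
\EE F(\widehat\bT_t)\le\frac{\phi\,\df}{2t}+C\Big\{\frac{\dof}{t}\,y_t^{1/2}+y_t^3+\bar z_t^2+\Big(\frac{\dof}{t}\Big)^{1/2}\bar z_t\Big\}.
\end{equation}

\noindent\textit{Step 3: Summing the remainder.}
Summed over $t\ge N$, the first two terms in braces give $O(\dof)$ and $O(N)$. Hardy's inequality gives $\sum_{t\ge1}\bar z_t^2\le4\sum_{l\ge0}z_l^2$. Exchanging the order of summation gives
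\[
\sum_{t\ge N}\Big(\frac{\dof}{t}\Big)^{1/2}\bar z_t=\dof^{1/2}\sum_{l\ge0}z_l\sum_{t\ge N,\ t>l}t^{-3/2}\lesssim\sum_{l\ge0}z_lx_l .
\]
Since $g_l\le x_l$, it remains to bound $\sum_lf_l^2$ and $\sum_l(f_l+g_l)x_l$. For all $\lambda,Q>0$,
\[
\int_0^\infty\min\Big\{\lambda,\frac Q{\lambda u}\Big\}^2du=2Q,\qquad\int_0^\infty\min\Big\{\lambda,\frac Q{\lambda u}\Big\}\frac{du}{\sqrt u}=4\sqrt Q .
\]
Neither value depends on $\lambda$. The integrands are nonincreasing and $N\ge1$, so the integrals dominate the corresponding sums over $u=l+N$. Taking $Q=D$ and $Q=\dof$, and using $\sum_ly_l^4\le\sum_ly_l^3\lesssim N$, we obtain
\[
\sum_lf_l^2\lesssim N+\rmax D,\qquad\sum_lf_lx_l\lesssim N+\rmax(D\,\dof)^{1/2},\qquad\sum_lg_lx_l\lesssim\rmax\dof .
\]
All three are $O(\bar N)$. The rounds $t<N$ contribute $O(N)$, since $F$ is bounded on the ball of radius $2B$. Finally, $\sum_{N\le t<T}1/t\le1+\log(1+T/N)$. Summing \eqref{eq:risk-t} proves the theorem.\qed

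\subsection{Proof of Theorem~\ref{thm:rank}}
Let $L\ge1$ and $\varrho(z)=(z^2+L^2)^{1/2}$. Then $\Phi'=1+z/\varrho\ge L^2/(2\varrho^2)$, and so $\Phi''=L^2/\varrho^3\le2\Phi'/L$. Also $\varrho(z)\le\varrho(z+w)(1+|w|)$, which gives $\Phi''(z+w)\le\Phi''(z)(1+|w|)^3$. By Taylor's formula,
\begin{equation}\label{eq:pot}
\Phi(z+w)\le\Phi(z)+\Phi'(z)\big\{w+L^{-1}w^2(1+|w|)^3\big\}.
\end{equation}
Condition on the observations before time $t$, and write $\EE_t$ for the conditional expectation. Put $v_\bs=\fro{\widetilde\bT_t-\widehat\bT_t^\bs}\le4B$ and $w_\bs=Z_{t+1}^\bs-Z_t^\bs$. By Lemma~\ref{lem:reg} and H\"older's inequality, $w_\bs$ has conditional $L_5$ norm $\lesssim v_\bs$. Hence $\EE_t\,w_\bs^2(1+|w_\bs|)^3\le Cv_\bs^2$.

By the definition of $\widetilde\bT_t$, the inner products cancel in $\sum_\bs\pi_\bs\Phi'(Z_t^\bs)w_\bs$. For $L\ge2C/\gamma$, inequality \eqref{eq:pot} therefore gives
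\[
\EE_t\sum_\bs\pi_\bs\{\Phi(Z_{t+1}^\bs)-\Phi(Z_t^\bs)\}\le\sum_\bs\pi_\bs\Phi'(Z_t^\bs)\Big(\frac CL-\frac\gamma2\Big)v_\bs^2\le0 .
\]
Now $\Phi(z)\ge\max\{z,0\}$, $\Phi(0)=L$ and $\sum_\bs\pi_\bs\le(m+1)^m$. It follows that
\[
\EE Z_T^\br\le L(m+1)^m(r^*)^{1+1/m}\lesssim\rmax\dof .
\]
Since $F$ is $\gamma$-strongly convex on the ball of radius $2B$, we have $F(\widetilde\bT_t)-F(\widehat\bT_t^\br)\le\EE_t\,w_\br$. So the regret of \eqref{eq:agg} exceeds that of the copy with rank $\br$ by at most $\EE Z_T^\br$. Theorem~\ref{thm:regret} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
We follow the classical mutual information argument \citep{rissanen1984,clarke1990}, keeping track of the dimensions.

\medskip\noindent\textit{Step 1: A family with $\df$ parameters.}
Consider an $r_1\times\cdots\times r_m$ tensor with i.i.d.\ standard normal entries. Since $r_j\le r^*/r_j$, each row of each unfolding is within distance $u$ of the span of the other rows with probability at most $u$. Take $u=1/(4m\rmax)$. With positive probability, all these distances exceed $u$ and the squared norm of the tensor is at most $2r^*$. In that case, every unfolding has smallest singular value at least $u/\sqrt{\rmax}$.

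Rescaling gives a core $\bC_0$ with $\fro{\bC_0}=B/2$ and $\sigma_{r_j}(\calM_j(\bC_0))\ge\lambda_0:=c\,\rmax^{-(m+3)/2}$ for all $j$. We take $c$ so small that $\lambda_0\le\min\{1,B/2\}$. For $\bth=(\bC,\mA_1,\ldots,\mA_m)\in\RR^{\df}$, where $\bC$ is a core and $\mA_j\in\RR^{(d_j-r_j)\times r_j}$, set
\[
\bT(\bth):=(\bC_0+\bC)\times_{j=1}^m\begin{bmatrix}\mI_{r_j}\\\mA_j\end{bmatrix}\in\MM_\br,\qquad\|\bth\|\le\lambda_0/2 .
\]
Then $\fro{\bT(\bth)}\le\frac34Be^{1/8}\le B$. The entries of $\bT(\bth)$ include those of $\bC_0+\bC$ and those of each $\mA_j\calM_j(\bC_0+\bC)$. Moreover, $\sigma_{r_j}(\calM_j(\bC_0+\bC))\ge\lambda_0/2$. Writing $e=\fro{\bT(\bth)-\bT(\bth')}$, we get $\fro{\bC-\bC'}\le e$ and $\fro{(\mA_j-\mA_j')\calM_j(\bC_0+\bC)}\le2e$. Hence
\begin{equation}\label{eq:chart}
\|\bth-\bth'\|\lesssim\fro{\bT(\bth)-\bT(\bth')}/\lambda_0 .
\end{equation}

\noindent\textit{Step 2: From regret to information.}
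Draw $\bth$ uniformly from the ball of radius $\lambda_0/2$. Let $P_\bth$ be the law of $\fD_{<T}=(\fD_0,\ldots,\fD_{T-1})$ when $\bT^*=\bT(\bth)$. We may condition on any internal randomness of the learner. Let $Q$ be the law under which the covariates are unchanged and $Y_t$ has conditional density $\exp\{-h(\widehat\theta_t,\cdot)/\phi\}$. Then $R_T=\phi\,\mathrm{KL}(P_\bth\|Q)$. The average of this divergence over $\bth$ is minimized when $Q$ is the mixture of the $P_\bth$. So the worst-case regret is at least $\phi\,I(\bth;\fD_{<T})$.

\medskip\noindent\textit{Step 3: Bounding the information.}
Let $\bT_T$ be the estimate of Theorem~\ref{thm:anytime}, started from $\mathbf 0$ with $a=2$. Its mean squared error is $\lesssim N/(T+N)$ for every $\bth$. Let $\widehat\bth$ minimize $\fro{\bT(\cdot)-\bT_T}$ over the ball. By \eqref{eq:chart} and the triangle inequality,
\[
v:=\EE\|\widehat\bth-\bth\|^2\lesssim\frac{N}{\lambda_0^2(T+N)} .
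\]
The ball contains a cube of side $\lambda_0/\sqrt{\df}$, so the differential entropy of $\bth$ is at least $\frac{\df}2\log(\lambda_0^2/\df)$. Its conditional entropy given the data is at most the entropy of $\bth-\widehat\bth$. By the maximum entropy property of the Gaussian law, this is at most $\frac{\df}2\log(2\pi\mathrm e\,v/\df)$. Therefore
\[
I(\bth;\fD_{<T})\ge\frac{\df}2\log\frac{\lambda_0^2}{2\pi\mathrm e\,v}\ge\frac{\df}2\log\Big\{c\lambda_0^4\Big(1+\frac TN\Big)\Big\}.
\]
Since $\log(1/\lambda_0)\lesssim\log(2\rmax)$, the theorem follows.\qed

\end{document}
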